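# Top-$K$ Identified Sets from a Common Minorant: Short Proofs of the Diameter and Minimax Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

An API that returns only the $K$ largest logits of a language model leaves many next-token distributions possible. Nie et al. (2026) showed that this identified set has total-variation diameter $U_K=(V-K)e^\tau/(Z_A+(V-K)e^\tau)$, where $V$ is the vocabulary size, $\tau$ is the smallest revealed logit and $Z_A$ is the sum of the revealed weights. We prove their theorem from one coordinatewise inequality and its equality case. We also derive both of their KL minimax bounds from a single likelihood-ratio estimate, evaluated at two parameter values. A third value gives the minimax risk, at every ambiguity level and to within $1/(4K^2)$, as the solution $w$ of $we^{w+1}=U_K/(1-U_K)$. The same proofs cover attackers who know a reference model.

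## 1 Introduction

Providers of language models often disclose a few leading scores at each position and withhold the rest. An attacker then knows the relative probabilities of the leading tokens and a ceiling on all the others. How far apart can two distributions be if both fit this observation?

Nie et al. (2026) answered the question. Their main theorem (their §3.3) states that the total-variation (TV) diameter of the compatible set equals $U_K$. A second theorem (their §4.1) places the minimax Kullback–Leibler (KL) risk between a two-point bound $R_{\rm bin}(U_K)$ and $U_K/e+O(U_K^2)$. Both proofs split a distribution into a tail mass, a conditional head and a tail, and estimate the pieces.

**This paper.** We compare distributions token by token instead. The normalizing constant has a largest possible value, so every compatible distribution lies above one fixed vector of mass $1-U_K$. Two of them share nothing more, and this is the whole proof of the diameter theorem. The original proof is already short, so the saving there is a few steps. The saving is larger for the KL theorem.

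**Contributions.**

1. **The diameter from one inequality** (§3). We prove the main theorem at full strength, with no tail-mass parametrization, no splitting of the $\ell_1$ norm and no triangle inequality.
2. **Both KL bounds from one estimate** (§4.1). The proof needs no chain rule, conditional tail distribution or envelope function, and its upper bound is non-asymptotic.
3. **The risk at large ambiguity** (§4.2). Nie et al. leave the finite-$U_K$ risk open. The same estimate determines it up to an explicit error, which is below $10^{-7}$ at the parameter values of §5.

The proofs are self-contained. The third item is a by-product, and the first two do not depend on it.

## 2 Related Work

**Top-$K$ censoring.** The access model, the two extremal distributions and the balanced two-point estimator are due to Nie et al. (2026). So are Theorem 2 and, apart from small sharpenings, Corollary 4, Theorem 5 and the reference-aware extension. We know of no earlier proofs of these results other than theirs. Tzachristas et al. (2025) show that the TV distance from a softmax distribution to its truncation is the discarded mass, and bound that mass by a ratio of the same form as $U_K$. Their bound controls the distance to one member of the identified set, so the triangle inequality turns it into a diameter bound of only $2U_K$.

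**Minorization.** Bounding TV distance by the mass of a common minorant is Doeblin's classical argument; see Makur and Singh (2023) for a modern account. Sets obtained by normalizing weights between two bounds go back to DeRobertis and Hartigan (1981). Our observation is that Doeblin's bound is attained on the top-$K$ identified set.

**Minimax redundancy and capacity.** Certifying a KL minimax value by a mixture that equalizes divergences is the standard method for channel capacity (Gallager, 1968). Identity (5) below is known as the compensation identity. The quantity $R_{\rm bin}$ is the capacity of a Z-channel, and the constant $1/e$ is familiar from that channel (Golomb, 1980) and from on–off signalling over the Poisson channel (Wyner, 1988). The extreme-point rounding in Appendix A is a standard device, as in Beck and Fiala (1981). We borrow these ideas and prove the instances we need.

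## 3 The Identified Set and Its Diameter

### 3.1 Observation Model

Let $1\le K\le V$ and $M=V-K$. The API reveals the set $A$ of the $K$ highest-scoring tokens and their logits $(z_v)_{v\in A}$. Put

$$
\tau=\min_{v\in A}z_v,\qquad Z_A=\sum_{v\in A}e^{z_v},\qquad U_K=\frac{Me^\tau}{Z_A+Me^\tau}.
$$

**Definition 1 (Identified set).** Let $\mathcal S_K$ consist of the distributions $\operatorname{softmax}(z')$ with $z'_v=z_v$ on $A$ and $z'_u\le\tau$ off $A$. Its closure is $\bar{\mathcal S}_K$.

Since $|a-b|=a+b-2\min(a,b)$, total variation is one minus the overlap:

$$
\operatorname{TV}(p,q)=\tfrac12\sum_v|p_v-q_v|=1-\sum_v\min(p_v,q_v). \tag{1}
$$

### 3.2 Weight-Space Representation

Write $B_u=e^\tau$ for the ceiling on the weight of a hidden token $u$. (The subscript matters only in §4.3.) If $u$ uses a fraction $x_u\in[0,1]$ of its ceiling, the resulting distribution is

$$
p^x_v=\frac{e^{z_v}}{Z(x)}\quad(v\in A),\qquad
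p^x_u=\frac{x_uB_u}{Z(x)}\quad(u\notin A),\qquad
Z(x)=Z_A+\sum_{u\notin A}x_uB_u. \tag{2}
$$

The set $\mathcal S_K$ is the image of $(0,1]^M$. By continuity and compactness, $\bar{\mathcal S}_K$ is the image of $[0,1]^M$. A scalar in place of $x$ denotes a constant vector, so $p^0$ has an empty tail and $p^1$ has a full one.

### 3.3 Exact TV Diameter

**Theorem 2 (TV diameter; Nie et al.).** $\operatorname{diam}_{\rm TV}(\bar{\mathcal S}_K)=U_K$.

*Proof.* No normalizer exceeds $Z(1)$, so every member of $\bar{\mathcal S}_K$ gives each $v\in A$ probability at least $e^{z_v}/Z(1)$. Any two members therefore satisfy

$$
\sum_v\min(p_v,q_v)\ \ge\ \frac{Z_A}{Z(1)}\ =\ 1-U_K .
$$

Equality holds for $p^1$ and $p^0$, because $p^1$ meets the bound on $A$ and $p^0$ vanishes off $A$. Now apply (1). ∎

**Remark 3 (Comparison of the proofs).** The original argument changes variables to the tail masses $t,s$ and finds their range. It splits the $\ell_1$ distance in two, evaluates the head part using proportionality of the heads, and bounds the tail part by the triangle inequality. It then recombines the parts into $\max(t,s)$ and evaluates the extremal pair separately. Here the only estimate is $Z(x)\le Z(1)$, and the extremal pair is read off from the equality case.

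### 3.4 Normalized Log-Probabilities

Suppose the API reveals the probabilities on $A$ themselves. Let $\kappa$ be the smallest of them and let $t^*$ be the remaining mass. The compatible distributions spread $t^*$ over the hidden tokens, with at most $\kappa$ on each.

**Corollary 4 (Normalized access).** This set has TV diameter at most $t^*$, and $t^*\le U_K$. The diameter equals $t^*$ if and only if $M\ge2\lceil t^*/\kappa\rceil$. It is zero if $M=1$.

*Proof.* Any two members share the head, whose mass $1-t^*$ is at least $1-U_K$ by the preceding proof. By (1), their distance is at most $t^*$, with equality exactly when their tails have disjoint supports. The smallest possible tail support has $\lceil t^*/\kappa\rceil$ tokens, and the diameter is attained by compactness. If $M=1$, the set is a single point. ∎

## 4 Minimax Recovery and Reference Models

### 4.1 Minimax KL Recovery

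Logarithms are natural. Assume $K<V$, since otherwise the distribution is known and the risk is zero. Write $U=U_K$ and define

$$
R_K^*=\inf_q\sup_{p\in\bar{\mathcal S}_K}\operatorname{KL}(p\|q),\qquad
c=\frac{U}{1-U}=\frac{\sum_{u\notin A}B_u}{Z_A},
$$

$$
R_{\rm bin}(U)=\log\bigl(1+c\,(1-U)^{1/U}\bigr).
$$

This is the binary endpoint bound of Nie et al., because $c\,(1-U)^{1/U}=U(1-U)^{(1-U)/U}$.

**Theorem 5 (KL bounds).** For every observation,

$$
R_{\rm bin}(U)\ \le\ R_K^*\ \le\ \log(1+c/e). \tag{3}
$$

The left side is the minimax risk of the pair $\{p^0,p^1\}$. Both sides are $U/e+O(U^2)$ as $U\to0$, with absolute constants.

*Proof.* Let $0<\theta\le1$, and let $t$ be the mass of $p^x$ off $A$. The ratio $p^x/p^\theta$ equals $Z(\theta)/Z(x)=(1+\theta c)(1-t)$ on $A$. At a hidden token it has the extra factor $x_u/\theta\le1/\theta$. Averaging its logarithm under $p^x$ gives

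$$
\operatorname{KL}(p^x\|p^\theta)\ \le\ \log(1+\theta c)+\log(1-t)-t\log\theta. \tag{4}
$$

Equality holds for $x\in\{0,1\}^M$, since tokens with $x_u=0$ carry no mass.

**Upper bound.** Take $\theta=1/e$ in (4) and use $\log(1-t)+t\le0$.

**Lower bound.** Take $\theta=(1-U)^{1/U}$. The last two terms of (4) cancel at $t=0$ and at $t=U$, so

$$
\operatorname{KL}(p^0\|p^\theta)=\operatorname{KL}(p^1\|p^\theta)=R_{\rm bin}(U).
$$

Moreover $p^\theta$ is a mixture of $p^0$ and $p^1$, with weights $(1-\theta)Z(0)/Z(\theta)$ and $\theta Z(1)/Z(\theta)$. An estimator $q$ with a zero coordinate has infinite loss against $p^1$. For any other $q$, and any random distribution $P$ with mean $p^\theta$, splitting the logarithm gives

$$
\mathbb E\operatorname{KL}(P\|q)=\mathbb E\operatorname{KL}(P\|p^\theta)+\operatorname{KL}(p^\theta\|q)\ \ge\ \mathbb E\operatorname{KL}(P\|p^\theta). \tag{5}
$$

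Hence every $q$ loses at least $R_{\rm bin}(U)$ against one of $p^0,p^1$, and $q=p^\theta$ loses exactly that against both.

The expansions follow from $c=U+O(U^2)$ and $(1-U)^{1/U}=e^{-1}+O(U)$. ∎

### 4.2 The Risk at Finite Ambiguity

A third choice of $\theta$ makes (4) nearly sharp for every $U$. Let $w>0$ solve $we^w=c/e$, so that $w=W(c/e)$ for the Lambert function $W$. Put $\varepsilon=\max_uB_u/Z_A$. Then $\varepsilon\le1/K$, because $Z_A\ge Ke^\tau$.

**Theorem 6 (Finite-ambiguity risk).**

$$
w-\frac{\varepsilon^2}{4(1+w)^2}\ \le\ R_K^*\ \le\ w .
$$

*Proof of the upper bound (the lower bound is proved in Appendix A).* Take $\theta=e^{-1-w}$, so that $\theta c=w$. Put $L_x=Z(x)/Z(\theta)$. Then $1/L_x=(1+w)(1-t)$, and (4) becomes

$$
\operatorname{KL}(p^x\|p^\theta)\ \le\ w+1-\frac1{L_x}+\log\frac1{L_x}. \tag{6}
$$

The right side is at most $w$, since $\log a\le a-1$. ∎

The estimator in this proof keeps the revealed logits and assigns the logit $\tau-1-w$ to every hidden token.

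### 4.3 Reference-Aware Ambiguity

Suppose the attacker also knows that each hidden logit is at most $z_{\rm ref}(u)+\rho$, for given reference logits and a given margin $\rho$. The closed identified set $\bar{\mathcal S}_K^R$ is then described by (2) with

$$
B_u=\exp\min\{\tau,\ z_{\rm ref}(u)+\rho\}.
$$

Put $C_R=\sum_{u\notin A}B_u$ and $U_R=C_R/(Z_A+C_R)$.

**Corollary 7 (Reference-aware bounds).** We have $\operatorname{diam}_{\rm TV}(\bar{\mathcal S}^R_K)=U_R\le U_K$. Theorems 5 and 6 hold for this set with $U=U_R$, and the estimators distribute hidden mass in proportion to $B_u$.

*Proof.* The proofs of Theorems 2, 5 and 6 never use equality of the ceilings. Also $C_R\le Me^\tau$, which gives $U_R\le U_K$. ∎

## 5 Numerical Values

Nie et al. report mean values of $U_K$ for a Qwen3 teacher with $V=151{,}936$. Table 1 evaluates Theorem 6 for an observation having each of those values. With equal ceilings $\varepsilon=c/M$, which is below $5\times10^{-4}$ in every row. Thus $0\le w-R_K^*<10^{-7}$ throughout.

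**Table 1.** The two-point bound and the minimax risk, in nats. These are evaluations at the reported means, not averages over prompts.

| $K$ | $U_K$ | $R_{\rm bin}(U_K)$ | $R_K^*$ |
|---:|---:|---:|---:|
| 5 | 0.984 | 0.65 | 2.29 |
| 10 | 0.970 | 0.63 | 1.86 |
| 20 | 0.908 | 0.54 | 1.15 |
| 50 | 0.858 | 0.48 | 0.90 |
| 100 | 0.809 | 0.44 | 0.74 |

At $K=20$ the minimax risk is more than twice the two-point bound.

## 6 Conclusion

The identified set has diameter $U_K$ because all its members share mass $1-U_K$, and its empty-tail and full-tail members share nothing else. The KL bounds follow by comparing each member with the distribution whose hidden weights are a fixed fraction of their ceilings. Choosing that fraction well also gives a nearly minimax estimator.

**Limitations.** The results concern one position and exact scores. They do not address adaptive queries or capability transfer. Theorem 6 has an additive error, which can matter when very few tokens are hidden or one reference ceiling dominates the others.

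## A Proof of Theorem 6: Lower Bound

Keep $\theta=e^{-1-w}$, so that $Z(\theta)=(1+w)Z_A$. We write $p^\theta$ as a mixture of distributions $p^x$ with $x\in\{0,1\}^M$ and $L_x$ close to $1$.

**Rounding.** The polytope $\{x\in[0,1]^M: Z(x)=Z(\theta)\}$ contains the constant vector $\theta$. Each of its extreme points has at most one coordinate in $(0,1)$. Indeed, two such coordinates $u,u'$ could be moved by $\pm\delta(1/B_u,-1/B_{u'})$, for small $\delta>0$, without leaving the polytope.

Choose a random extreme point $\xi$ whose mean is the constant vector $\theta$. If $\xi$ has a fractional coordinate $\xi_u$, round it to $1$ with probability $\xi_u$ and to $0$ otherwise. The resulting $X\in\{0,1\}^M$ still has mean $\theta$. Given $\xi$, the variable $Z(X)$ has mean $Z(\theta)$, and its variance is either $0$ or $B_u^2\xi_u(1-\xi_u)\le B_u^2/4$. Hence $L=L_X$ satisfies

$$
\mathbb EL=1,\qquad \mathbb E(L-1)^2\le\frac{\varepsilon^2}{4(1+w)^2}.
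$$

**Averaging.** Give each $x\in\{0,1\}^M$ the prior weight $L_x\Pr(X=x)$. These weights sum to one. Because $x\mapsto Z(x)p^x$ is affine, the prior mean of $p^x$ is

$$
\frac{\mathbb E\,[Z(X)\,p^X]}{Z(\theta)}=p^\theta .
$$

Apply (5) to this prior, and recall that (6) is an equality on $\{0,1\}^M$. Using $\log L\le L-1$ and $\mathbb EL=1$, we obtain

$$
\begin{aligned}
R_K^*&\ \ge\ \mathbb E\Bigl[L\Bigl(w+1-\frac1L-\log L\Bigr)\Bigr]
\ =\ w-\mathbb E[L\log L]\\
&\ \ge\ w-\mathbb E(L-1)^2
\ \ge\ w-\frac{\varepsilon^2}{4(1+w)^2}. \qquad ∎
\end{aligned}
$$
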